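\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ISKL}{I_{\mathrm{SKL}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\allowdisplaybreaks

\begin{document}
\title{Symmetrized KL Information Characterizes the Realized Generalization Error of Transfer Learning with the Gibbs Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bu, Aminian, Toni, Rodrigues and Wornell proved that the expected generalization error of two Gibbs transfer learning algorithms is a conditional symmetrized KL information divided by an inverse temperature. We show that this information also characterizes the error of a single run. For bounded losses, the realized error lies with high probability between two averages of their formula, taken over slightly larger and slightly smaller target samples. The bounds hold for every hypothesis class, prior and temperature. They lose a sub-Gaussian additive term and a factor $1+8\beta$, where $\beta$ is the inverse temperature per target sample, and a factor $1+\Omega(\beta)$ is necessary. When $\beta\to0$, the ratio of the realized error to the formula tends to one at most sample sizes, wherever the formula dominates the sampling noise. We also determine the worst-case distance between the two, averaged over sample sizes, up to absolute constants in all parameters.
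\end{abstract}

\section{Introduction}

A transfer learning algorithm uses samples from a source task to supplement a small sample from a target task. Its generalization error is the difference between its population and empirical risks on the target. For the $\alpha$-weighted Gibbs algorithm with inverse temperature $\gamma$, the main theorem of Bu et al.~\cite{bu} is the identity
\begin{equation}\label{eq:source}
\E\big[L_P(W)-L_E(W,D_t)\big]=\frac{\ISKL(W;D_t|D_s)}{\gamma\alpha},
\end{equation}
where $W$ is the output and $D_s,D_t$ are the source and target samples. They prove a companion identity for a two-stage Gibbs algorithm.

The expectation in \eqref{eq:source} is over all training sets and all outputs, whereas a learner has one training set and draws one hypothesis. The identity leaves open whether the error of that hypothesis is close to the right side. Existing results for a single draw \cite{maurer24,maurer25,mmp,harel} do not decide this, since they bound the error by worst-case quantities or by complexity relative to the prior. There is also an obstruction. At any given sample size, the error can be near zero on half of the runs and near twice its mean on the other half.

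We show that such behavior is visible in the right side of \eqref{eq:source}, provided that it is read as a function of the number $m$ of target samples. A large fluctuation forces this function to drop near $m$. Write $\beta=\gamma\alpha/m$. The paper contains three results.
\begin{itemize}
\item We strengthen \eqref{eq:source} to a two-sided, high-probability characterization of the realized error, for independent samples and bounded losses (Theorem~\ref{thm:main}). It has no dependence on dimension and needs no convexity or smoothness. Its multiplicative loss $1+O(\beta)$ is optimal at every temperature. There are versions for sub-Gaussian losses and for the two-stage algorithm.
\item We find the worst-case distance between the realized error and the right side of \eqref{eq:source}, averaged over sample sizes, with matching upper and lower bounds (Theorem~\ref{thm:rate}).
\item We prove that, for $\beta\to0$ and most $m$, the expectation in \eqref{eq:source} can be removed at a vanishing relative cost whenever the right side dominates the sampling noise (Theorem~\ref{thm:ratio}).
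\end{itemize}

\section{Problem Formulation}

Let $\ell:\mathcal W\times\mathcal Z\to[0,\infty)$ be a measurable loss and $\pi$ a prior probability measure on $\mathcal W$. The source set $D_s=\{Z_i^s\}_{i=1}^n$ consists of independent samples. The target samples $Z_1^t,Z_2^t,\dots$ are i.i.d.\ and independent of $D_s$, and $D_t^k$ denotes the first $k$ of them. The empirical risk $L_E(w,d)$ is the average of $\ell(w,\cdot)$ over a data set $d$. The target population risk is $L_P(w)=\E\,\ell(w,Z_1^t)$.

\subsection{Transfer Learning with Gibbs Algorithms}

\textbf{$\alpha$-weighted Gibbs algorithm:} Fix $\gamma>0$ and $0<\alpha\le1$, and put $\lambda=\gamma\alpha$. With $k$ target samples, the algorithm draws $W_k$ from
\begin{equation}\label{eq:gibbs}
P_{W_k|D_s,D_t^k}(dw)\propto
\exp\big(-\gamma(1-\alpha)L_E(w,D_s)-\lambda L_E(w,D_t^k)\big)\,\pi(dw).
\end{equation}
The parameters $\pi,\gamma,\alpha,n$ stay fixed as $k$ varies. The case $\alpha=1$ is the supervised Gibbs algorithm. The \emph{realized generalization error} is the random variable
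\[
G_k\triangleq L_P(W_k)-L_E(W_k,D_t^k).
\]

\textbf{Two-stage Gibbs algorithm:} An arbitrary first stage learns a shared parameter $W_\phi$ from $D_s$. The second stage draws a task-specific parameter $W_c^t$ from the supervised Gibbs algorithm on $D_t^k$, with loss $\ell(W_\phi,\cdot,\cdot)$ and inverse temperature $\gamma$.

\subsection{Information Measures}

The symmetrized KL information is
\[
\ISKL(X;Y)=D(P_{X,Y}\|P_X\otimes P_Y)+D(P_X\otimes P_Y\|P_{X,Y}),
\]
the sum of the mutual and lautum informations \cite{lautum}. We write $\ISKL(X;Y|U=u)$ for its value under the conditional law, and $\ISKL(X;Y|U)$ for the average of that value. Define
\[
g_k\triangleq\frac{\ISKL(W_k;D_t^k|D_s)}{\gamma\alpha}.
\]
The identity \eqref{eq:source} says that $\E G_k=g_k$; see \cite[Theorem 1]{bu} for $\alpha<1$ and \cite[Theorem 1]{aminian24} for $\alpha=1$. For an integer $1\le r\le m/2$, we average $g_k$ on either side of $m$:
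\[
g^-_{m,r}\triangleq\frac1{\tau_-}\sum_{k=m-r+1}^{m}\frac{g_k}{k},\qquad
g^+_{m,r}\triangleq\frac1{\tau_+}\sum_{k=m+1}^{m+r}\frac{g_k}{k},
\]
where $\tau_-$ and $\tau_+$ are the sums of $1/k$ over the same ranges. The inverse temperature per target sample and the scale of the sampling noise are
\[
\beta_m\triangleq\frac{\gamma\alpha}{m},\qquad
\sigma_m\triangleq\sqrt{\frac1m+\frac{(1-\alpha)^2}{\alpha^2n}} .
\]

The letters $c,C$ denote positive absolute constants, which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $\mu(f)=\int f\,d\mu$. A variable $X$ is $\kappa$-sub-Gaussian if $\E e^{t(X-\E X)}\le e^{\kappa^2t^2/2}$ for all real $t$.

\section{Related Work}

\textbf{Exact Characterizations:} The identity \eqref{eq:source} extends the supervised identity of Aminian et al.~\cite{aminian21}. Later work gives supersample and replace-one forms \cite{aminian24}, an asymptotic individual-sample form \cite{zhu}, and exact expressions for general algorithms \cite{perlaza}. These identities concern the expected error.

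\textbf{High-Probability Bounds:} For the supervised Gibbs algorithm and losses in $[0,1]$, Maurer \cite{maurer24} proved that, with probability at least $1-\delta$,
\begin{equation}\label{eq:maurer}
G_m\le\frac\gamma m+\sqrt{\frac{\log(1/\delta)}{2m}} .
\end{equation}
A PAC-Bayesian bound for the posterior average appears in \cite{aminian24}, and bounds along Markov trajectories appear in \cite{harel}. The data-dependent bounds of \cite{maurer25,mmp} can remain informative for $\gamma>m$. All of these are upper bounds. We know of no earlier dimension-free result that places $G_m$ near $g_m$ from both sides with small relative error.

\textbf{Equations of State:} For a fixed analytic model, Watanabe \cite{watanabe} found the limit laws of the Bayes and Gibbs training and test errors, and linear relations among their means. Lemma~\ref{lem:cavity} below is a non-asymptotic relative of these relations.

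\textbf{Self-Averaging in Disordered Systems:} Concentration of an energy is commonly deduced from the convexity and concentration of a free energy \cite{gg,ac}. We use that argument, together with the cavity method of adding one sample \cite{panchenko}, the population Gibbs measure as a reference \cite{catoni}, and a third-derivative bound of the self-concordance type \cite{bach}. Varying the temperature controls the training loss. The parameter that controls $G_m$ is different, and varying it leaves the family \eqref{eq:gibbs}. Our main step shows that its effect can be reproduced by varying the number of target samples.

\section{Realized Generalization Error of Transfer Learning Algorithms}

We first state the characterization. An example then shows why it involves neighboring sample sizes, and distribution-free bounds measure its accuracy.

\subsection{Characterization Using Symmetrized KL Information}

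\begin{theorem}[Proved in Appendix~\ref{app:main}]\label{thm:main}
Let $\ell$ take values in $[0,1]$. For all $\gamma>0$, $0<\alpha\le1$, $1\le r\le m/2$ and $0<\delta\le1/2$, with probability at least $1-\delta$ over the samples and one draw of $W_m$,
\begin{equation}\label{eq:main}
\frac{g^+_{m,r}}{1+8\beta_m}-\varepsilon\ \le\ G_m\ \le\ (1+8\beta_m)\big(g^-_{m,r}+\varepsilon\big),
\qquad
\varepsilon=C\,\frac mr\,\sigma_m\sqrt{\log\frac1\delta}.
\end{equation}
\end{theorem}

For unbounded losses, an additive term replaces the factor.

\begin{theorem}[Proved in Appendix~\ref{app:main}]\label{thm:sg}
Suppose that $\ell(w,Z_1^t)$ and all $\ell(w,Z_i^s)$ are $1$-sub-Gaussian for every $w$, and that $\gamma\alpha\le m$ and $\gamma(1-\alpha)\le n$. With $r,\delta,\varepsilon$ as in Theorem~\ref{thm:main}, with probability at least $1-\delta$,
\[
g^+_{m,r}-C\beta_m^2-\varepsilon\ \le\ G_m\ \le\ g^-_{m,r}+C\beta_m^2+\varepsilon .
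\]
\end{theorem}

Conditioning removes the source term from $\sigma_m$ and covers the second algorithm.

\begin{corollary}\label{cor:cond}
Let $\ell$ take values in $[0,1]$, and let $D_s$ have any law, independent of the target samples. Then \eqref{eq:main} holds with $\sigma_m=m^{-1/2}$ in the following two settings.
\begin{enumerate}
\item The $\alpha$-weighted algorithm given $D_s=d_s$, with $g_k=\ISKL(W_k;D_t^k|D_s=d_s)/(\gamma\alpha)$.
\item The two-stage algorithm given $W_\phi=w_\phi$, with $\beta_m=\gamma/m$ and $g_k=\ISKL(W_c^t;D_t^k|W_\phi=w_\phi)/\gamma$.
\end{enumerate}
\end{corollary}
\begin{proof}
The conditioning leaves the law of the target samples unchanged. In the first setting it gives the supervised Gibbs algorithm with inverse temperature $\gamma\alpha$ and prior proportional to $e^{-\gamma(1-\alpha)L_E(\cdot,d_s)}\pi$. In the second it gives the supervised Gibbs algorithm with loss $\ell(w_\phi,\cdot,\cdot)$. Apply Theorem~\ref{thm:main} with $\alpha=1$.
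\end{proof}

The same reduction applies to Theorem~\ref{thm:sg} and to the upper bounds below.

\begin{remark}[From Expectation to High Probability]
Suppose that $\ell$ takes values in $[0,1]$ and $g_k\le B$ for $m/2<k\le m$. Taking $r=\lfloor m/2\rfloor$ gives
\[
G_m\le(1+8\beta_m)\Big(B+C\sigma_m\sqrt{\log(1/\delta)}\Big)
\]
with probability at least $1-\delta$. Thus any bound on the expected error, such as the mutual information bound in \cite[Theorem 3]{bu}, yields a single-draw bound with a sub-Gaussian tail. For $\alpha=1$ and $\gamma=m$, where \eqref{eq:maurer} is vacuous, the multiplicative loss is a constant.
\end{remark}

\begin{remark}[Assumptions]
The identity \eqref{eq:source} allows dependent target samples and has no tail condition. Concentration needs assumptions of both kinds, even when $\mathcal W$ has one element. Like \eqref{eq:source}, our characterization depends on the data distribution and is not computed from the sample.
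\end{remark}

\subsection{Example: Memorizing a Table}\label{sec:example}

Let $\alpha=1$ and let the target distribution be uniform on $\{1,\dots,N\}$. A hypothesis is a table $t\in[-\frac14,\frac14]^N$, with loss $\frac12-t(z)$. Fix $\beta>0$ and set $\gamma=\beta m$. The prior is a mixture of the zero table and a table of independent uniform $\pm\frac14$ entries, with weights in the ratio $1:\cosh(\beta/4)^{-m}$.

Given $k$ distinct samples, the posterior odds of the second component are
\[
\cosh\big(\gamma/(4k)\big)^k\big/\cosh(\beta/4)^m .
\]
They equal one at $k=m$. Near $m$, their logarithm decreases in $k$ at a rate bounded away from zero. Under the second component, the sampled entries are independent with mean $\frac14\tanh(\gamma/(4k))$, and the other entries have mean zero.

Let $m\to\infty$ with $N/m^2\to\infty$. Then $G_m$ converges in law to an equal mixture of $0$ and $\frac14\tanh(\beta/4)$, and $g_m$ converges to their midpoint. So $G_m$ does not concentrate at $g_m$, however small $\beta$ is. In contrast, if $r\to\infty$ and $r=o(m)$, then
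\[
g^+_{m,r}\to0,\qquad g^-_{m,r}\to\tfrac14\tanh(\beta/4).
\]
The two averages in Theorem~\ref{thm:main} recover the two values of the realized error.

\subsection{Distribution-free Upper and Lower Bounds}

The example is tuned to one sample size. To measure what can happen at a typical size, let $\cM=\{M+1,\dots,2M\}$ and define
\[
F(M,n,\alpha,\gamma)\triangleq\sup\ \frac1M\sum_{m\in\cM}
\E\left|G_m-\frac{\ISKL(W_m;D_t^m|D_s)}{\gamma\alpha}\right| .
\]
The supremum is over hypothesis classes, priors, source and target distributions, and losses with values in $[0,1]$.

\begin{theorem}[Proved in Appendices~\ref{app:upper} and~\ref{app:lower}]\label{thm:rate}
Let $\beta=\beta_M$ and $\sigma=\sigma_M$. For all $M,n\ge1$, $0<\alpha\le1$ and $\gamma>0$,
\[
F(M,n,\alpha,\gamma)\asymp
\begin{cases}
M^{-1/2}+\sqrt{\beta\min\{\beta,\sigma\}}+\beta^2,&\beta\le1,\\
1,&\beta>1.
\end{cases}
\]
\end{theorem}

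Table~\ref{tab} specializes this to $\alpha=1$. The improvement over the order obtainable from \cite{maurer24} is polynomial for $\gamma=M^a$ with $1/2<a<1$. For $\alpha<1$, the lower bound shows that the source term in $\sigma$ cannot be dropped without conditioning.

\begin{table}[ht]
\caption{Worst-case average distance between the realized error and the information formula, for $\alpha=1$.}\label{tab}
\centering
\begin{tabular}{lcccc}
\toprule
&$\gamma\le M^{1/2}$&$M^{1/2}\le\gamma\le M^{5/6}$&$M^{5/6}\le\gamma\le M$&$\gamma\ge M$\\
\midrule
Upper bound from \cite{maurer24}&$M^{-1/2}$&$\gamma/M$&$\gamma/M$&$1$\\
Exact order&$M^{-1/2}$&$\gamma^{1/2}M^{-3/4}$&$(\gamma/M)^2$&$1$\\
\bottomrule
\end{tabular}
\end{table}

The factor in Theorem~\ref{thm:main} is also optimal, up to the constant $8$.

\begin{proposition}[Proved in Appendix~\ref{app:lower}]\label{prop:factor}
Fix $\beta_*>0$. Suppose that one of the two inequalities in \eqref{eq:main} holds with $1+8\beta_m$ replaced by $\rho_*$, for all problems with $\alpha=1$ and $\beta_m$ sufficiently close to $\beta_*$, and all admissible $r,\delta$. The constant in $\varepsilon$ may depend on $\beta_*$. Then $\rho_*\ge1+c\beta_*$.
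\end{proposition}

\section{Asymptotic Behavior of the Realized Generalization Error}

In a particular problem, $g_m$ may be far below its worst-case value. The next result measures the fluctuation relative to $g_m$ itself.

\begin{theorem}[Proved in Appendix~\ref{app:upper}]\label{thm:ratio}
Let $\ell$ take values in $[0,1]$. For every $u\ge\sigma_M$,
\[
\frac1M\sum_{m\in\cM:\ g_m\ge u}
\E\left|\frac{\gamma\alpha\,G_m}{\ISKL(W_m;D_t^m|D_s)}-1\right|
\le C\left(\beta_M+\sqrt{\frac{\sigma_M}{u}}\right).
\]
\end{theorem}

Consider any sequence of problems indexed by $M$, with $\beta_M\to0$ and thresholds $u$ such that $u/\sigma_M\to\infty$. The hypothesis class may grow arbitrarily fast. By Markov's inequality we can discard $o(M)$ sample sizes so that, uniformly over the remaining $m\in\cM$ with $g_m\ge u$,
\[
L_P(W_m)-L_E(W_m,D_t^m)=\big(1+o_{\PP}(1)\big)\,\frac{\ISKL(W_m;D_t^m|D_s)}{\gamma\alpha}.
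\]
This is \eqref{eq:source} without the expectation.

The condition $\beta_M\to0$ is needed. For each fixed $\beta_M$, Appendix~\ref{app:lower} gives problems in which both $g_m$ and $\E|G_m-g_m|$ stay bounded away from zero on a tenth of $\cM$. Some threshold on $g_m$ is needed too, because adding a function of $z$ alone to the loss adds noise of order $m^{-1/2}$ to $G_m$ and leaves $g_m$ unchanged.

\section{Conclusion}

As a function of the target sample size, the conditional symmetrized KL information locates the generalization error of a single run of a Gibbs transfer learning algorithm. We have determined the order of the multiplicative loss and of the worst-case average deviation. Our additive errors are at least of order $m^{-1/2}$. It remains open whether a variance condition on the loss gives a comparable dimension-free characterization below this scale.

\appendices

\section{Characterization Based on Symmetrized KL Information}\label{app:main}

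We prove Theorems~\ref{thm:main} and~\ref{thm:sg} together. Write $\beta=\beta_m$, $\sigma=\sigma_m$ and $g^\pm=g^\pm_{m,r}$, and set
\[
(\rho,\eta)=\begin{cases}(1+8\beta,\ 0)&\text{in the bounded case (Theorem~\ref{thm:main})},\\
(1,\ \beta^2)&\text{in the sub-Gaussian case (Theorem~\ref{thm:sg})},\end{cases}
\qquad\theta=\frac1{1+\rho}\le\frac12 .
\]
In both cases the losses are $1$-sub-Gaussian. We must show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
g^+/\rho-C\eta-\varepsilon\le G_m\le\rho\,(g^-+C\eta+\varepsilon).
\end{equation}

\subsection{Preliminaries}

Let $\xi_j(w)=L_P(w)-\ell(w,Z_j^t)$ and $\Delta_k=k^{-1}\sum_{j\le k}\xi_j$, so that $G_k=\Delta_k(W_k)$. Define the probability measure
\[
Q(dw)\propto\exp\big(-\gamma(1-\alpha)L_E(w,D_s)-\lambda L_P(w)\big)\,\pi(dw).
\]
It does not depend on $k$ or on the target samples, and the posterior \eqref{eq:gibbs} is proportional to $e^{\lambda\Delta_k}Q$. The free energy that we use is
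\[
f_k(x)=\frac1\lambda\,\E\log Q\big(e^{\lambda x\Delta_k}\big).
\]

The first lemma is a form of the exponential moment bound in \cite{maurer24}. We include a short proof.

\begin{lemma}\label{lem:prior}
Let $X(w)$ be a jointly measurable random field such that each $X(w)$ is centered and $\kappa$-sub-Gaussian. Let $\mu$ be a probability measure independent of $X$, and let $\mu_s$ be the probability measure proportional to $e^{sX}\mu$. For all real $s,t$,
\[
\E\,\mu_s(e^{tX})\le\exp\big(\kappa^2(|t|+2|s|)^2/2\big).
\]
\end{lemma}
\begin{proof}
Jensen's inequality gives $1/\mu(e^{sX})\le\mu(e^{-sX})$, so
\[
\mu_s(e^{tX})\le\iint e^{(s+t)X(w)-sX(w')}\,\mu(dw)\mu(dw').
\]
For fixed $w,w'$ the exponent is centered, and it is $\kappa(|t|+2|s|)$-sub-Gaussian by H\"older's inequality. Take expectations.
\end{proof}

All moments of $X$ under $\E\mu_s$ are therefore bounded locally uniformly in $s$, which justifies the differentiations under expectations below. In particular,
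\begin{equation}\label{eq:moments}
\big(\E\,\mu_s(|X|^p)\big)^{1/p}\le C\sqrt p\qquad(\kappa=1,\ |s|\le4,\ p\ge1).
\end{equation}

The function $f_k$ is convex, with $f_k'(0)=\E\,Q(\Delta_k)=0$ and $f_k'(1)=\E G_k=g_k$. Apply Lemma~\ref{lem:prior} with $X=\Delta_k$, $\kappa=k^{-1/2}$ and $s=\lambda x$. Jensen's inequality at $t=2s$ and the Chernoff bound give, for $x\ge0$ and $u>0$,
\begin{equation}\label{eq:apriori}
0\le f_k'(x)\le\frac{4\lambda x}k,\qquad
\PP\Big(|G_m|>4\beta+\sqrt{2u/m}\Big)\le2e^{-u}.
\end{equation}
In the bounded case we also have $f_k'\le1$, and in the sub-Gaussian case $\beta\le1$. Hence $0\le f_k'\le16$ on $[0,2]$ for $k\ge m/2$ in both cases.

\subsection{Adding One Target Sample}

\begin{lemma}\label{lem:cavity}
For $k>m/2$ and $0<x\le2$, let $R_k(x)=k\big[f_k(x)-f_{k-1}((1-1/k)x)\big]$. Then
\[
\theta\,xf_k'(x)-C\eta\le R_k(x)\le(1-\theta)\,xf_k'(x)+C\eta .
\]
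\end{lemma}
\begin{proof}
Put $b=\lambda x/k\le4\beta$. Let $\mu$ be the probability measure proportional to $\exp(b\sum_{j<k}\xi_j)\,Q$, which is independent of $\xi_k$. Let $\varphi(t)=\E\log\mu(e^{t\xi_k})$. Then $\varphi(0)=\varphi'(0)=0$ and $R_k(x)=(k/\lambda)\varphi(b)$. Since the target samples are exchangeable,
\[
f_k'(x)=\E\,\mu_b(\Delta_k)=\E\,\mu_b(\xi_k)=\varphi'(b),
\]
where $\mu_t\propto e^{t\xi_k}\mu$. Define the nonnegative numbers
\[
A=\int_0^bt\,\varphi''(t)\,dt,\qquad B=\int_0^b(b-t)\,\varphi''(t)\,dt .
\]
Then $R_k(x)=(k/\lambda)B$ and $xf_k'(x)=(k/\lambda)(A+B)$. Integration by parts gives
\[
A-B=\int_0^bt(b-t)\,\varphi'''(t)\,dt .
\]
Here $\varphi''(t)$ and $\varphi'''(t)$ are the expected second and third central moments of $\xi_k$ under $\mu_t$.

In the bounded case $|\xi_k|\le1$, so $|\varphi'''|\le2\varphi''$ and $|A-B|\le2b\min\{A,B\}$. Thus $A\le\rho B$ and $B\le\rho A$. Equivalently, $\theta(A+B)\le B\le(1-\theta)(A+B)$.

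In the sub-Gaussian case $b\le4$, so $|\varphi'''|\le C$ on $[0,b]$ by \eqref{eq:moments}. Thus
\[
\big|R_k(x)-\tfrac12xf_k'(x)\big|=\frac{k}{2\lambda}|A-B|\le Cxb^2\le C\beta^2.\qedhere
\]
\end{proof}

\subsection{Changing the Sample Size}

We now sum Lemma~\ref{lem:cavity} over $k$. The derivative of $f_k$ can change abruptly, so we first smooth it.

\begin{lemma}\label{lem:transport}
Let $m\ge100$, $x_-=e^{\theta\tau_-}$ and $x_+=e^{-(1-\theta)\tau_+}$. Then
\begin{align}
f_m(x_-)-f_m(1)&\le(1-\theta)\tau_-\,g^-+C(\eta\tau_-+m^{-1/2}),\label{eq:left}\\
f_m(x_+)-f_m(1)&\le-\theta\tau_+\,g^++C(\eta\tau_++m^{-1/2}).\label{eq:right}
\end{align}
\end{lemma}
\begin{proof}
We have $\tau_-\le\log2$, $\tau_+\le1/2$ and $\tau_\pm\ge2r/(3m)$. Put $\zeta=m^{-1/2}$ and
\[
H_k(y)=f_k(e^y),\qquad \bar H_k(y)=\frac1\zeta\int_{y-\zeta}^yH_k(v)\,dv .
\]
Each $H_k$ is convex and nondecreasing, with $H_k'(0)=g_k$. Therefore, for $k\ge m/2$ and $y\le\log2$,
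\begin{equation}\label{eq:smooth}
|\bar H_k(y)-H_k(y)|\le C\zeta,\quad 0\le\bar H_k'(y)\le C,\quad 0\le\bar H_k''(y)\le C/\zeta,\quad
\bar H_k'(0)\le g_k\le\bar H_k'(\zeta).
\end{equation}

Let $m-r<k\le m+r$ and $a_k=\log(k/(k-1))$. Then $a_k\le1/50$ and $|a_k-1/k|\le C/m^2$. Averaging Lemma~\ref{lem:cavity} over $\log x\in[y-\zeta,y]$ gives, for $y\le\log2$,
\[
\theta\bar H_k'(y)-C\eta\le k\big[\bar H_k(y)-\bar H_{k-1}(y-a_k)\big]\le(1-\theta)\bar H_k'(y)+C\eta .
\]
Take $y=z+a_k$ with $z\le1/2$. By \eqref{eq:smooth},
\[
\bar H_k(y)=\bar H_k(z)+\bar H_k'(z)/k+O(m^{-3/2}),\qquad
\bar H_k'(y)=\bar H_k'(z)+O(m^{-1/2}).
\]
With $\chi=C(\eta/m+m^{-3/2})$, it follows that
\begin{equation}\label{eq:step1}
\frac\theta k\bar H_k'(z)-\chi\le\bar H_{k-1}(z)-\bar H_k(z)\le\frac{1-\theta}k\bar H_k'(z)+\chi .
\end{equation}
Another Taylor expansion, after enlarging the constant in $\chi$, gives
\begin{equation}\label{eq:step2}
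\bar H_k\Big(z+\frac\theta k\Big)-\chi\le\bar H_{k-1}(z)\le\bar H_k\Big(z+\frac{1-\theta}k\Big)+\chi .
\end{equation}

Iterate the left inequality of \eqref{eq:step2} from index $m-r$ to index $m$, starting at $z=0$. All arguments are at most $\theta\tau_-<1/2$. Also sum the right inequality of \eqref{eq:step1} at $z=0$. The results are
\[
\bar H_m(\theta\tau_-)\le\bar H_{m-r}(0)+r\chi\le\bar H_m(0)+(1-\theta)\tau_-g^-+2r\chi .
\]
Next iterate the right inequality of \eqref{eq:step2} from index $m$ to index $m+r$, starting at $z=\zeta-(1-\theta)\tau_+$. All arguments are at most $\zeta<1/2$. Also sum the left inequality of \eqref{eq:step1} at $z=\zeta$. The results are
\[
\bar H_m\big(\zeta-(1-\theta)\tau_+\big)\le\bar H_{m+r}(\zeta)+r\chi\le\bar H_m(\zeta)-\theta\tau_+g^++2r\chi .
\]
By \eqref{eq:smooth}, removing the bars and the shifts by $\zeta$ from the outer terms costs $C\zeta$. Finally, $r\chi\le C(\eta\tau_\pm+m^{-1/2})$.
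\end{proof}

\subsection{Concentration of the Free Energy}

\begin{lemma}\label{lem:conc}
For $0<x\le2$, the variable
\[
Y(x)=\frac1\lambda\log\E\big[e^{\lambda(x-1)G_m}\,\big|\,D_s,D_t^m\big]
\]
has mean $f_m(x)-f_m(1)$ and is $C\sigma$-sub-Gaussian.
\end{lemma}
\begin{proof}
We have $\lambda Y(x)=\log Q(e^{\lambda x\Delta_m})-\log Q(e^{\lambda\Delta_m})$, which gives the mean. Let $\xi_i^s(w)=\E\ell(w,Z_i^s)-\ell(w,Z_i^s)$ and $b_s=\gamma(1-\alpha)/n$. Let $\nu$ be the deterministic probability measure obtained by replacing $L_E(w,D_s)$ by its mean in the definition of $Q$. Then $\lambda Y(x)=\Psi(x)-\Psi(1)$, where
\[
\Psi(x)=\log\nu\Big(\exp\Big(b_s\sum_{i\le n}\xi_i^s+\beta x\sum_{j\le m}\xi_j\Big)\Big).
\]

Fix all samples but one. Up to an additive constant, $\Psi(x)$ is then $V=\log\mu(e^{b\xi})$, where $\mu$ is a fixed probability measure, $\xi$ is the field of the remaining sample, and $b\in\{b_s,\beta x\}$. We claim that $V$ is $Cb$-sub-Gaussian.

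In the bounded case $V$ ranges over an interval of length at most $b$, and Hoeffding's lemma applies. In the sub-Gaussian case $b\le2$, and convexity gives $b\mu(\xi)\le V\le b\mu_b(\xi)$. By \eqref{eq:moments}, $\|V-\E V\|_p\le Cb\sqrt p$ for all $p\ge1$. A centered variable with these moment bounds is $Cb$-sub-Gaussian \cite[Proposition 2.5.2]{vershynin}.

By conditional Jensen's inequality, each increment of the Doob martingale of $\Psi(x)$ satisfies the same sub-Gaussian bound given the earlier samples. So $\Psi(x)$ is sub-Gaussian with parameter $C(nb_s^2+m\beta^2)^{1/2}=C\lambda\sigma$. H\"older's inequality gives the claim for $\Psi(x)-\Psi(1)$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:sg}}

Let $u=\log(4/\delta)$, so that $1\le u\le3\log(1/\delta)$.

First suppose that $\beta\le10\sqrt{u/m}$. By \eqref{eq:apriori}, $g^+\le C\sigma\sqrt u$, and $|G_m|\le C\sigma\sqrt u$ with probability at least $1-\delta$. Since $g^-\ge0$, this gives \eqref{eq:goal}. It covers $m<100$ in the sub-Gaussian case, where $\beta\le1$. In the bounded case, $m<100$ is immediate from $|G_m|\le1$, $g^+\le1$ and $\sigma\ge1/10$.

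We may now assume that $m\ge100$ and $\beta>\sqrt{u/m}$, so that $u/\lambda\le\sigma\sqrt u$. Fix $x\in\{x_-,x_+\}\subset(0,2]$. Markov's inequality, applied given the data, shows that $(x-1)G_m\le Y(x)+u/\lambda$ except with probability $e^{-u}$. Lemma~\ref{lem:conc} shows that $Y(x)\le\E Y(x)+C\sigma\sqrt u$ except with probability $e^{-u}$. Hence, with probability at least $1-\delta$,
\[
(x-1)G_m\le f_m(x)-f_m(1)+C\sigma\sqrt u\qquad\text{for both }x=x_-\text{ and }x=x_+ .
\]

For $x_-$, use \eqref{eq:left}, whose right side is nonnegative, and $x_--1\ge\theta\tau_-$. Since $(1-\theta)/\theta=\rho$ and $1/\theta\le2\rho$, we obtain
\[
G_m\le\rho\,g^-+C\rho\big(\eta+\sigma\sqrt u/\tau_-\big).
\]
For $x_+$, use \eqref{eq:right} and $\tau_+/4\le1-x_+\le(1-\theta)\tau_+$ to obtain
\[
G_m\ge g^+/\rho-C\big(\eta+\sigma\sqrt u/\tau_+\big).
\]
As $\tau_\pm\ge2r/(3m)$, this proves \eqref{eq:goal}.\qed

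\section{Upper Bounds on the Average Fluctuation}\label{app:upper}

From here on, $\ell$ takes values in $[0,1]$, $\beta=\beta_M$ and $\sigma=\sigma_M$.

\begin{lemma}\label{lem:level}
For $v>0$, let $\cM_v=\{m\in\cM:g_m\le v\}$. Then
\[
\frac1M\sum_{m\in\cM_v}\E|G_m-g_m|\le\frac{16\beta}M\sum_{m\in\cM_v}g_m+C\big(\sqrt{\sigma v}+\sigma\big).
\]
\end{lemma}
\begin{proof}
The case $M=1$ is trivial because then $\sigma\ge1$. Since $g_m\le1$, we may assume that $v\le1$. Put
\[
r=\big\lfloor M\min\{1/2,\sqrt{\sigma/v}\}\big\rfloor\ge1,\qquad h=r/M,\qquad q=\frac{1-h}{1+8\beta}.
\]
Then $hv+\sigma/h\le C(\sqrt{\sigma v}+\sigma)$ and $1-q\le h+8\beta$. Let $\tilde g_k=\min\{g_k,v\}$ and $A_m=r^{-1}\sum_{j=1}^r\tilde g_{m+j}$.

For $m\in\cM$, each weight in $g^+_{m,r}$ is at least $m/(r(m+r))\ge(1-h)/r$. So $qA_m\le g^+_{m,r}/(1+8\beta_m)$. Integrating the lower tail bound of Theorem~\ref{thm:main} gives $\E(qA_m-G_m)_+\le C\sigma/h$. Since $\E G_m=g_m$,
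\[
\E|G_m-g_m|\le2\,\E|G_m-qA_m|=2(g_m-qA_m)+4\,\E(qA_m-G_m)_+ .
\]

On $\cM_v$ we have $g_m-qA_m=(1-q)g_m+q(\tilde g_m-A_m)$. Outside $\cM_v$ we have $\tilde g_m=v\ge A_m$. Therefore, by telescoping,
\[
\sum_{m\in\cM_v}(\tilde g_m-A_m)\le\frac1r\sum_{j=1}^r\sum_{m\in\cM}(\tilde g_m-\tilde g_{m+j})\le rv .
\]
The average in the lemma is thus at most $16\beta M^{-1}\sum_{\cM_v}g_m+4hv+C\sigma/h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Let $v_j=2^{j+1}u$ for $j\ge0$. Group the sample sizes according to $v_j/2\le g_m<v_j$, and apply Lemma~\ref{lem:level} at each level. Since $v_j\ge\sigma$, the left side in the theorem is at most
\[
\frac{C\beta}M\sum_{m\in\cM}\ \sum_{j:\,v_j\ge g_m}\frac{g_m}{v_j}+C\sum_{j\ge0}\sqrt{\frac\sigma{v_j}}
\le C\beta+C\sqrt{\frac\sigma u}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rate}]
Always $F\le2$, so let $\beta\le1$. If $\sigma\ge\beta$, then \eqref{eq:apriori} gives $F\le C(\beta+M^{-1/2})$. If $\sigma<\beta$, note that $g_m\le4\beta$ on $\cM$. Lemma~\ref{lem:level} with $v=4\beta$ then gives $F\le C(\beta^2+\sqrt{\beta\sigma})$.
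\end{proof}

\section{Lower Bounds}\label{app:lower}

\subsection{Table Problems}

We extend the example of Section~\ref{sec:example}. Take finitely many \emph{types} $j$. Each has a prior weight $p_j$, a sign $s_j\in\{-1,0,1\}$, and a centered law on $[-\frac14,\frac14]$ with cumulant generating function $\Lambda_j$. A hypothesis is a pair $(j,t)$. Under the prior, given $j$, the entries $t(1),\dots,t(N)$ are i.i.d.\ with the law of type $j$, and $t(0)=0$.

A sample is a pair $(x,y)$, where $y$ is a uniform sign independent of $x$. For the target, $x$ is uniform on $\{1,\dots,N\}$. For the source, $x=0$. The loss is
\[
\ell\big((j,t),(x,y)\big)=\tfrac12-t(x)-\tfrac14s_jy\in[0,1].
\]

Let $\bar y_t$ and $\bar y_s$ be the means of the target and source signs. The variable $T=\bar y_t+\frac{1-\alpha}\alpha\bar y_s$ has variance $\sigma_m^2$. As $N\to\infty$, the $m$ target values of $x$ are distinct with probability tending to one. On this event the type $J$ of $W_m$ satisfies
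\begin{equation}\label{eq:type}
\PP(J=j\mid D_s,D_t^m)\propto p_j\exp\big(m\Lambda_j(\lambda/m)+\lambda s_jT/4\big).
\end{equation}
Given $J$ and the data, the entries remain independent. The sampled entries have mean $\Lambda_J'(\lambda/m)$, and the others have mean zero. Consequently,
\begin{equation}\label{eq:value}
\E[G_m\mid J,D_s,D_t^m]=\Big(1-\frac mN\Big)\Lambda_J'\Big(\frac\lambda m\Big)+\frac{s_J\bar y_t}4,
\qquad\operatorname{Var}(G_m\mid J,D_s,D_t^m)\le\frac1{16m}.
\end{equation}

Suppose that two sets of types each have probability at least $p$ when \eqref{eq:type} is averaged over $T$. Suppose also that the values $\Lambda_j'(\lambda/m)$ in one set are at distance at least $d$ from those in the other. Any number is then at distance at least $d/2$ from all values in one of the sets. Jensen's inequality and \eqref{eq:value} give
\begin{equation}\label{eq:separate}
\liminf_{N\to\infty}\E|G_m-g_m|\ge\frac{pd}2-\frac{\max_j|s_j|}{4\sqrt m}.
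\end{equation}

We prove a lower bound for each term in Theorem~\ref{thm:rate}. For the first, take one type, with the zero table and sign $1$. Then $G_m=\bar y_t/4$ and $g_m=0$, so
\begin{equation}\label{eq:term1}
F\ge cM^{-1/2}.
\end{equation}

\subsection{The Term $\sqrt{\beta\min\{\beta,\sigma\}}$}

Here sampling noise decides between neighboring types. Let $\beta\le1$ and $K=\lceil\sqrt{\beta/\sigma}\,\rceil$. For $0\le j\le K$, type $j$ is uniform on $\pm a_j$, where
\[
a_j=\frac{1+j/K}8,\qquad s_j=(-1)^j,\qquad
p_j\propto\exp\Big(-\lambda\int_0^{a_j}\tanh(4\beta v^2)\,dv\Big).
\]
Fix $m\in\cM$ and put $b=\lambda/m\in[\beta/2,\beta]$. Since $\Lambda_j(b)=\log\cosh(a_jb)$, the weights in \eqref{eq:type} at $T=0$ are proportional to $e^{\lambda q(a_j)}$, where
\[
q(a)=\int_0^a\big(\tanh(bv)-\tanh(4\beta v^2)\big)\,dv .
\]

On $[\frac18,\frac14]$, the function $q$ increases up to $a_*=b/(4\beta)$ and then decreases, and $|q'(a)|\le\beta|a-a_*|$. There is a grid point of each parity within $1/(8K)$ of $a_*$. Hence the even types and the odd types each have total weight at least
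\[
\exp\big(\lambda q(a_*)-\lambda\beta/(128K^2)\big)\ge\exp\big(\lambda q(a_*)-\lambda\sigma/128\big).
\]
The alternating sum of a nonnegative unimodal sequence is at most its maximum in absolute value, because each superlevel set is an interval. So the two totals differ by at most $e^{\lambda q(a_*)}$, and their ratio in either order is at most $2e^{\lambda\sigma/128}$.

The variable $T$ is a weighted sum of independent signs. It is symmetric, with $\E T^2\ge\sigma^2/2$ and $\E T^4\le3(\E T^2)^2$. By the Paley--Zygmund inequality, each of the events $T\ge\sigma/2$ and $T\le-\sigma/2$ has probability at least $1/24$. The noise multiplies the odds of an even type by $e^{\lambda T/2}$. On the first event the even types therefore have posterior probability at least $1/3$, and on the second the odd types do. We can take $p=1/72$.

The derivative of $a\tanh(ab)$ in $a$ is at least $\tanh(\beta/16)\ge\beta/32$ on $[\frac18,\frac14]$. We can therefore take
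\[
d=\frac{\beta}{256K}\ge c\sqrt{\beta\min\{\beta,\sigma\}} .
\]
Now \eqref{eq:separate} gives $F\ge c\sqrt{\beta\min\{\beta,\sigma\}}-M^{-1/2}/4$. By \eqref{eq:term1}, the last term can be removed after decreasing $c$.

\subsection{The Term $\beta^2$ and Low Temperatures}

Here two groups of types stay tied over a whole range of sample sizes, although their errors differ. All signs are zero. Let
\[
\bar\beta=\min\{\beta,1\},\qquad\cN=\{M+1,\dots,M+\lceil M/10\rceil\}\subseteq\cM,\qquad b_k=\lambda/k .
\]
Let $\mathcal B$ be the convex hull of $\{b_k:k\in\cN\}$. It lies in $[\beta/2,\beta]$, and the ratio of any two of its points is at most $1.1$. Define
\[
\Gamma_j(b)=b\Lambda_j'(b)-\Lambda_j(b)=\int_0^bv\Lambda_j''(v)\,dv .
\]

\begin{lemma}\label{lem:types}
For every $\beta>0$ there are a type $0$ whose law depends only on $\beta$, types $k\in\cN$, and a number $\kappa>0$ such that, for all $k\in\cN$ and $b\in\mathcal B$:
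\begin{enumerate}
\item[(i)] $\Gamma_k(b_k)=\Gamma_0(b_k)$;
\item[(ii)] $b^2\big(\Lambda_0''(b)-\Lambda_k''(b)\big)\asymp\kappa$;
\item[(iii)] $\Lambda_k'(b)-\Lambda_0'(b)\ge c\bar\beta^2$ and $0<\Lambda_0'(b)\le C\bar\beta^2/\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\beta_{\rm lo}$ be a sufficiently small absolute constant and $\beta_{\rm hi}$ a sufficiently large one.

\emph{Case $\beta\le\beta_{\rm lo}$.} Let $U$ equal $1$ with probability $2/3$ and $-2$ otherwise. Its first three cumulants are $0,2,-2$. Type $0$ has the law of $-U/10$, and type $k$ has the law of $a_kU$. For $|a|\le1$, the law of $aU$ has $\Gamma(b)=a^2b^2+O(b^3)$. The intermediate value theorem therefore gives $a_k=1/10+O(\beta)$ satisfying (i). These laws are supported in $[-\frac14,\frac14]$.

Let $V=\Lambda_k''-\Lambda_0''$. The third cumulants give $V'=-1/250+O(\beta)$ on $[0,\beta]$. Condition (i) says that $\int_0^{b_k}vV(v)\,dv=0$, which determines the constant of integration:
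\[
V(b)=\frac{2b_k/3-b}{250}+O(\beta^2),\qquad
\Lambda_k'(b)-\Lambda_0'(b)=\frac{b\,(2b_k/3-b/2)}{250}+O(\beta^3).
\]
Since $1/1.1\le b/b_k\le1.1$, we obtain (ii) with $\kappa=\beta^3$ and the first part of (iii). Also $0<\Lambda_0'(b)\le C\beta$.

\emph{Case $\beta\ge\beta_{\rm hi}$.} Type $0$ is uniform on $\pm1/\beta$. With $x=b/\beta\in[\frac12,1]$,
\[
\Gamma_0(b)=x\tanh x-\log\cosh x\in[0.1,0.4],\qquad
b^2\Lambda_0''(b)=\frac{x^2}{\cosh^2x}\asymp1,\qquad0<\Lambda_0'(b)\le\frac1\beta .
\]
Consider the law of $(B-q)/4$, where $B$ is Bernoulli with mean $q\in[0.5,0.95]$. As $b\to\infty$, uniformly in $q$,
\[
\Gamma(b)\to\log(1/q),\qquad b^2\Lambda''(b)\to0,\qquad\Lambda'(b)\to(1-q)/4\ge1/80 .
\]
Since $\log(1/0.95)<0.1$ and $\log2>0.4$, some $q=q_k$ satisfies (i). Use this law for type $k$. Then (ii) holds with $\kappa=1$, and (iii) holds as well.

\emph{Case $\beta_{\rm lo}<\beta<\beta_{\rm hi}$.} Take the laws constructed for $\beta_{\rm lo}$ and scale the entries by $\beta_{\rm lo}/\beta$. Conditions (i) and (ii) are unchanged. The quantities in (iii) change by factors bounded above and below by absolute constants.
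\end{proof}

We now choose the prior weights. For real $v$ in the convex hull of $\cN$, let $h_j(v)=v\Lambda_j(\lambda/v)$. With $b=\lambda/v$,
\[
h_j'(v)=-\Gamma_j(b),\qquad h_j''(v)=b^2\Lambda_j''(b)/v .
\]
By (i), (ii) and Taylor's formula, for all $k,m\in\cN$,
\[
(h_0-h_k)(m)-(h_0-h_k)(k)\asymp\kappa(m-k)^2/M .
\]
Let $S=\min\{M,1+\sqrt{M/\kappa}\}$. For each absolute constant $a>0$, we have $\sum_{k\in\cN}e^{-a\kappa(m-k)^2/M}\asymp S$, uniformly in $m\in\cN$. For $0<\omega\le1$, choose
\[
\frac{p_k}{p_0}=\frac\omega S\,e^{h_0(k)-h_k(k)}\qquad(k\in\cN).
\]
Then \eqref{eq:type} gives
\begin{equation}\label{eq:odds}
\frac{\PP(J\ne0)}{\PP(J=0)}\asymp\omega\qquad\text{for every }m\in\cN .
\end{equation}

Take $\omega=1$. By (iii), \eqref{eq:separate} and \eqref{eq:odds}, we have $\E|G_m-g_m|\ge c\bar\beta^2$ for all $m\in\cN$ once $N$ is large. By \eqref{eq:value}, also $g_m\ge c\bar\beta^2$. Since $|\cN|\ge M/10$, we conclude that $F\ge c\bar\beta^2$. This completes the proof of Theorem~\ref{thm:rate}.\qed

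\subsection{Proof of Proposition~\ref{prop:factor}}

Use the last construction with $\alpha=1$, $\beta=1.05\beta_*$ and fixed $\omega$. Let $M\to\infty$ with $N/M^2\to\infty$, and take $m=\lceil1.05M\rceil$ and $r=\lfloor M^{3/4}\rfloor$. Then $\beta_m\to\beta_*$, both averaging windows eventually lie in $\cN$, and $\varepsilon\to0$ for fixed $\delta$.

Uniformly over $k$ in these windows, $\Lambda_0'(\lambda/k)\to v_0\triangleq\Lambda_0'(\beta_*)>0$. By (iii), every other type has $\Lambda_j'(\lambda/k)\ge(1+c\beta_*)v_0-o(1)$. By \eqref{eq:value}, $G_m-\Lambda_J'(\lambda/m)\to0$ in probability, and $g_k=\E\Lambda_J'(\lambda/k)+o(1)$ at sample size $k$.

For the upper inequality, \eqref{eq:odds} gives $g^-_{m,r}\le v_0+C\omega+o(1)$. It also gives $G_m\ge(1+c\beta_*)v_0-o(1)$ with probability at least $c\omega-o(1)$. Taking $\delta<c\omega$ forces $(1+c\beta_*)v_0\le\rho_*(v_0+C\omega)$. Now let $\omega\to0$.

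For the lower inequality, take $\omega=1$. Then $g^+_{m,r}\ge(1+c\beta_*)v_0-o(1)$, while $G_m\le v_0+o(1)$ with probability at least $c-o(1)$. Taking $\delta<c$ forces $(1+c\beta_*)v_0/\rho_*\le v_0$.\qed

\end{document}
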